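# On the price of sparse design in high-dimensional local linear smoothing

Claude

*Autonomous unpublished manuscript*

The minimax theory of local linear smoothing supposes that the window holds many more design points than the fit has parameters. We determine the minimax sample size when it does not. The problem is to estimate, with root mean squared error $\varepsilon$, the value at a point of a function in Fan's second-order class. The design is homogeneous Poisson in $d$ dimensions, the errors are Normal with variance $\sigma^2$, and $d\to\infty$. If the worst function may depend on the design, the sample size required is $1+2\varepsilon^2/\sigma^2$ times the classical one, and a recentred Epanechnikov kernel attains it. If it may not, the classical sample size remains correct, provided the classical window holds many more than $\log d$ points. It is then attained by shrinking slope and intercept towards a pilot fit. Both lower bounds apply to all estimators. For fixed $\sigma/\varepsilon$, neither bound is attained by a local linear estimator with a spherically symmetric kernel having three finite moments, or by the mixture of two such estimators proposed by Cheng, Hall and Titterington. We also find the exact distribution of the recentred window, in every fixed dimension, when its smoothing parameter has a suitable Gamma distribution.

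*Keywords:* Ancillarity, conditional risk, Epanechnikov kernel, mean squared error, minimax efficiency, Poisson process, shrinkage, sparse design

## 1. Introduction

Much of the case for local linear smoothing rests on a minimax theorem. With the Epanechnikov kernel the method is asymptotically best among linear estimators, in one dimension (Fan, 1993) and in any fixed number of dimensions (Fan *et al.*, 1997). Yet it is unstable when the window contains few points, and with a compactly supported kernel its unconditional variance is infinite (Seifert and Gasser, 1996).

Remedies include ridging (Seifert and Gasser, 1996) and interpolation (Hall and Turlach, 1997). Cheng, Hall and Titterington (1997) suggested shrinking towards a proper curve estimator, in particular a second local linear estimator with a heavy-tailed kernel. They showed that the unconditional mean squared error then obeys the classical formula; see also Hall and Marron (1997). In these theorems the number of points per fitted parameter diverges, so the sparseness that prompted the remedy disappears in the limit. They do not say what sparseness costs, or which remedy is best while it persists. We answer both questions in a limit where it does persist.

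Suppose $Y_i=g(X_i)+\sigma Z_i$, where $\mathcal X=\{X_i\}$ is a Poisson process on $\mathbb R^d$ with constant intensity $n$, the $Z_i$ are independent standard Normal variables, and $\sigma>0$. This is the usual local model for random design, and we call $n$ the sample size. We estimate $g(0)$ over Fan's class $\mathcal G$, consisting of the measurable $g$ such that, for some $b\in\mathbb R^d$,
$$|g(y)-g(0)-b^Ty|\le\kappa|y|^2\quad\text{for all }y .$$
The unconditional and conditional maximum risks are
$$R_U=\sup_{g\in\mathcal G}E\{\hat g-g(0)\}^2,\qquad R_C=E\sup_{g\in\mathcal G}E[\{\hat g-g(0)\}^2\mid\mathcal X].$$
Let $n_U$ and $n_C$ be the infima of those $n$ for which some estimator, linear or not, has $R_U\le\varepsilon^2$ and $R_C\le\varepsilon^2$, respectively. Let $n_F$ be the sample size prescribed by the classical formula for the optimal local linear estimator. As is customary for kernels, we measure efficiency by ratios of sample sizes.

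The classical window holds on average $(d+2)\sigma^2/(2\varepsilon^2)$ points, and the fit has $d+1$ parameters. Letting $d\to\infty$ therefore allows a law of large numbers to operate while the design stays sparse. Put $m=d\sigma^2/(2\varepsilon^2)$. We shall prove that, as $d\to\infty$,
$$n_C\sim\Big(1+\frac{2\varepsilon^2}{\sigma^2}\Big)n_F,\qquad\text{whereas}\qquad n_U\sim n_F\ \text{ if }\ m/\log d\to\infty .$$
Thus sparseness has an explicit conditional price. Unconditionally it can be free, even if the window holds far fewer points than there are parameters. Shrinkage towards a proper estimator achieves this, when applied to the slope as well as the intercept. Mixing spherically symmetric kernels does not.

For a given design, Sacks and Ylvisaker (1978) characterized the minimax linear weights, and Donoho (1994) showed that linear estimators are within a constant factor of minimax; see also Armstrong and Kolesár (2020). Those results do not evaluate the risk of a sparse random design. Young (2026) obtained the exact constant in the pointwise minimax risk in a high-dimensional regime, and our lower bound for $n_U$ is of the same kind. Since the classical risk varies as $n^{-4/(d+4)}$, however, comparing sample sizes requires the risk to relative accuracy $o(d^{-1})$. The gap between $n_U$ and $n_C$ is a minimax relative of Brown's (1990) ancillarity paradox for a regression intercept.

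Section 2 defines the estimators and states the main results. Section 3 gives the exact distribution on which the formula for $n_C$ rests. Proofs are in the Appendix.

## 2. Methodology

Rescale the design and the responses so that $\kappa=\varepsilon=1$. The error variance becomes $\tau=\sigma^2/\varepsilon^2$, and $m=d\tau/2$. Let $\nu$ be the expected number of design points in the unit ball. It is proportional to $n$, and we define $\nu_U,\nu_C,\nu_F$ accordingly. Write $X_i=r_iU_i$, where $r_1<r_2<\cdots$ and $|U_i|=1$. Limits are taken as $d\to\infty$, and $\tau$ may depend on $d$.

For the spherical Epanechnikov kernel with bandwidth $h$, the classical maximum mean squared error is
$$\Big(\frac{dh^2}{d+4}\Big)^2+\frac{2(d+2)\tau}{(d+4)\nu h^d}.$$
Its minimum over $h$ equals 1 when $\nu$ equals
$$\nu_F=\tfrac12(d+2)\tau\{d/(d+4)\}^{d/4}\sim m/e. \tag{1}$$

We first construct a shrinkage estimator. Let $k=\lceil m\rceil$, and let $v_1,\dots,v_k$ be proportional to $\log(k/i)$ and sum to 1. These weights are the high-dimensional, nearest-neighbour form of the Epanechnikov kernel; compare Samworth (2012).

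Divide the points of rank greater than $k$ into consecutive blocks of size $\ell=d^4k$. Within a block take weights $q_j\propto r_j^{-2}$ summing to 1, and put $H=\sum q_jr_j^2$. Select the first block for which
$$\sum q_j(a+b^TX_j)^2\ge(1-d^{-1})(a^2+H|b|^2/d)\quad\text{for all }a,b. \tag{2}$$
Let $(\tilde a,\tilde b)$ be the weighted least squares fit on that block. With $\eta=2\sum v_i^2$, define
$$\hat g_S=(1-\eta)\sum_{i\le k}v_i(Y_i-\tilde b^TX_i)+\eta\tilde a. \tag{3}$$
This minimizes $\sum v_i(Y_i-a-\tilde b^TX_i)^2+\eta(1-\eta)^{-1}(a-\tilde a)^2$ over $a$. That is the criterion of Cheng *et al.* (1997), with the slope shrunk all the way to that of the pilot.

**Theorem 2.1.** *If $d\to\infty$ and $m/\log d\to\infty$, then $\nu_U\sim m/e$. For each fixed $\gamma>1$, the estimator $\hat g_S$ has $R_U\le1$ at $\nu=\gamma m/e$ for all large $d$.*

The estimator $\hat g_S$ uses negative weights, and a function chosen in knowledge of the design can exploit their signs. For conditional risk we keep the weights non-negative and move the window instead. Given $\lambda>0$, choose a centre $z\in\mathbb R^d$ and a squared radius $t$ such that
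$$w_i=\lambda^{-1}(t-|X_i-z|^2)_+\quad\text{satisfy}\quad\sum w_i=1,\qquad\sum w_iX_i=0. \tag{4}$$
With probability one there is a unique solution, obtained by minimizing a convex function of $d+1$ variables. Put $\hat g_R=\sum w_iY_i$. This estimator reproduces linear functions, and its conditional variance never exceeds $\tau$. Recentring is due to Mammen and Marron (1997), and weights of this form occur in the solution of Sacks and Ylvisaker (1978).

**Theorem 2.2.** *As $d\to\infty$, $\nu_C\sim(m+d)/e$, uniformly in $\tau>0$. For each fixed $\gamma>1$, the estimator $\hat g_R$ with $\lambda=\tau$ has $R_C\le1$ at $\nu=\gamma(m+d)/e$ for all large $d$.*

The conditional sample size is therefore the sum of two terms. One is the classical cost of averaging out noise. The other does not depend on the noise, and is the cost of surrounding the target by design points. When $\varepsilon=\sigma$, for example, the classical formula understates $n_C$ by a factor of three.

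Next we ask whether a good choice of kernels would serve equally well. Let $K\ge0$ and $L>0$ be spherically symmetric functions, with bandwidths absorbed, such that $\int(1+|y|^3)(K+L)<\infty$. This condition makes the sums defining the estimators converge absolutely for $g\in\mathcal G$. For $M=K$ or $L$, let $\hat g_M$ be the local linear estimator with kernel $M$, and $D_M$ the determinant of its normal equations. The mixture proposed by Cheng *et al.* (1997) is, in $d$ dimensions,
$$(D_K\hat g_K+\eta D_L\hat g_L)/(D_K+\eta D_L),\qquad\eta>0, \tag{5}$$
where $D_K\hat g_K=0$ if $D_K=0$. Taking $K=0$ gives the ordinary local linear estimator with kernel $L$.

Let $\mathcal L$ be the class of all estimators (5). Define $\nu_U^{\mathcal L}$ and $\nu_C^{\mathcal L}$ by restricting attention to $\mathcal L$, with $K$, $L$ and $\eta$ allowed to depend on $d$, $\nu$ and $\tau$.

**Theorem 2.3.** *Let $d\to\infty$.*

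*(i) If $m\to\infty$ and $m/d\to0$, then $\nu_U^{\mathcal L}/\nu_F\to\infty$.*

*(ii) If $\tau>0$ is fixed, then $\liminf\nu_U^{\mathcal L}/\nu_U>1$ and $\nu_C^{\mathcal L}/\nu_C\to\infty$.*

Roughly speaking, a local linear fit uses one kernel for both intercept and slope. To determine the slope it must spread its weight over at least order $d$ points. If it uses only that many, a substantial part of the weight is negative.

These results concern the class $\mathcal G$, a constant design intensity, and known $\kappa$ and $\sigma$. The proof of Theorem 2.1 uses the symmetry of the design. We do not identify the best member of $\mathcal L$, or the exact minimax sample size for fixed $d$.

## 3. Finite-sample properties

The recentred window has an explicit distribution if $\lambda$ is randomized. Let $\rho$ be the mean measure of $\mathcal X$. Given $\theta,t>0$, put
$$K_t(y)=(t-|y|^2)_+,\qquad\Lambda(t)=\int(1-e^{-\theta K_t})\,d\rho ,$$
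and let $\mu_t$ be the restriction of $e^{-\theta K_t}\rho$ to the ball $\{|y|^2<t\}$.

**Theorem 3.1.** *Let $d\ge1$ and $\nu,\theta>0$. Let $\lambda$ be independent of $\mathcal X$ and Gamma distributed with shape $d+1$ and rate $\theta$, and let $(z,t)$ solve (4). Then $\Lambda(t)$ is Gamma distributed with shape $d+1$ and rate 1. Given $t$, the points $y_i=X_i-z$ with $w_i>0$ are distributed as the union of two independent sets:*

*(a) a Poisson process with mean measure $\mu_t$;*

*(b) $d+1$ points whose density with respect to $\mu_t^{d+1}$ is proportional to the squared volume of their simplex.*

Since $\lambda=\sum K_t(y_i)$ and $z=-\sum w_iy_i$, this specifies the joint law of the weights and the points that carry them. The window always holds $d+1$ points which avoid degenerate configurations, together with a conditionally Poisson number of others. In the setting of Theorem 2.2 the mean of that number is asymptotic to $m$, which explains the sum $m+d$.

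The formal limit $\theta\to\infty$ is the law of the Poisson–Delaunay simplex covering the origin (see Miles, 1974). A similar decomposition into ordinary and volume-sampled points was found by Dereziński, Warmuth and Hsu (2022) for deliberately tilted designs. Here the tilt arises as a Jacobian, equal to the denominator of a local linear fit with the uniform kernel.

## Appendix: Proofs

The directions $U_i$ are independent and uniform, and independent of the radii. Also, $\nu r_i^d$ is Gamma distributed with shape $i$ and rate 1.

Both minimax lower bounds use a two-point argument. Suppose $\pm g\in\mathcal G$ and $\Delta=\sum g(X_i)^2/\tau<\infty$. Given $\mathcal X$, the Bayes risk for equal prior probabilities on $\pm g$ is
$$g(0)^2\{1-E\tanh(\Delta+\Delta^{1/2}Z)\}\ge g(0)^2(1-\Delta), \tag{A.1}$$
where $Z$ is standard Normal. The inequality holds because $\tanh$ is odd and has Lipschitz constant 1.

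### A.1. Proof of Theorem 2.1

Take $g=K_t$ with $t=e^{2/d}$. Then $E\Delta=8e\nu t^2/\{(d+2)(d+4)\tau\}$. By (A.1), if $\nu=O(m)$, the average risk of any estimator at $\pm g$ is at least
$$1+4d^{-1}(1-e\nu/m)+O(d^{-2}). \tag{A.2}$$
Hence $\liminf e\nu_U/m\ge1$.

Now let $\nu=\gamma m/e$. Comparison with integrals gives
$$\eta\sim4/k,\quad\max v_i\to0,\quad\sum v_i\log(k/i)\to2,\quad\sum v_i\log^2(k/i)=O(1).$$
Since $\hat g_S$ reproduces linear functions, we may assume that $|g(y)|\le|y|^2$.

*The pilot.* In a given block let $u_j=(q_j^{1/2},(d/\ell)^{1/2}U_j^T)^T$. Since $q_jr_j^2=H/\ell$, condition (2) says that $\sum u_ju_j^T\ge(1-d^{-1})I$. Given the radii, this matrix has mean $I$, and its mean squared Frobenius distance from $I$ is $d(d+1)/\ell$. So the blocks fail independently, each with probability at most $2/k\le\frac12$.

Let $T$ be the largest squared radius in the selected block. Given the radii, the index of that block is stochastically dominated by a geometric variable with mean 2. For $d\ge4$, Jensen's inequality gives
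$$ET^2\le\{(k+2\ell)/\nu\}^{4/d}=1+O(d^{-1}\log d),\qquad Er_k^{-4}\le\{\nu/(k-1)\}^{4/d}=O(1).$$
Weighted least squares is a projection of rank $d+1$, and $\max q_j\le T/(\ell r_k^2)$. Therefore, by (2) and the Cauchy–Schwarz inequality,
$$E(\tilde a^2+H|\tilde b|^2/d)\le(1-d^{-1})^{-1}E\Big\{T^2+\frac{\tau(d+1)T}{\ell r_k^2}\Big\}\le1+O(d^{-1}\log d). \tag{A.3}$$

*The estimator.* Condition on all the radii and on all data of rank greater than $k$. Put $a_i=(1-\eta)v_i$, and let $\bar g_i$ be the mean of $g$ on the sphere of radius $r_i$. For $i\le k$ we have $r_i^2\le H$. Thus $Y_i-\tilde b^TX_i$ has mean $\bar g_i$ and variance at most
$$2(r_i^4-\bar g_i^2)+2H|\tilde b|^2/d+\tau .$$
The squared conditional mean of $\hat g_S$ is at most $\sum a_i\bar g_i^2+\eta\tilde a^2$, by convexity. Since $2a_i\le1$ and $2\sum a_i^2\le\eta$, the conditional mean squared error is at most
$$\sum a_ir_i^4+\tfrac12\tau\eta+\eta(\tilde a^2+H|\tilde b|^2/d).$$
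Here $\frac12\tau\eta\sim4/d$, and
$$\sum v_iEr_i^4\le\sum v_i(i/\nu)^{4/d}\le1-4d^{-1}\{1+\log\gamma+o(1)\}.$$
Together with (A.3) this gives
$$R_U\le1-4d^{-1}\{\log\gamma+o(1)+O(m^{-1}\log d)\}.$$
The right-hand side is less than 1 for large $d$. ∎

### A.2. Proof of Theorem 3.1

The function $\Phi(a,b)=\frac12\sum(a+b^TX_i-|X_i|^2)_+^2$ is convex, and its gradient is locally Lipschitz. With $z=b/2$ and $t=a+|z|^2$, the equation $\nabla\Phi=(\lambda,\lambda x)$ is (4) with the target 0 replaced by $x$.

Almost surely, every $x$ is interior to the convex hull of finitely many design points. It follows that
$$\max_i(a+b^TX_i-|X_i|^2)\ge a+b^Tx+c_1|b|-c_2$$
for some $c_1>0$ and $c_2$ not depending on $(a,b)$. Hence $\Phi-\lambda(a+b^Tx)$ is coercive, and a solution exists. If $x$ lies in the affine hull of no $d$ design points, the points with positive weight span $\mathbb R^d$ affinely. Then $\Phi$ is strictly convex near the solution, which is therefore unique. This covers almost every $x$, and almost surely covers $x=0$.

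Almost everywhere, the Jacobian of $\nabla\Phi$ is
$$D=\det\sum_{|y_i|^2<t}(1,y_i^T)^T(1,y_i^T),\qquad y_i=X_i-z ,$$
because this determinant is unchanged by translation of the points.

Let $F\ge0$ be a function of $t$ and of the points $y_i$ in the window. Integrate $\lambda^dF$ over $\lambda>0$ and over $x$ in a unit cube, and take expectations. By stationarity the result is $\int\lambda^dE_\lambda F\,d\lambda$, where $E_\lambda$ refers to the solution of (4) with $\lambda$ fixed. On the other hand, the change of variables formula for Lipschitz maps gives
$$\lambda^d\,d\lambda\,dx=D\,da\,db=2^dD\,dt\,dz .$$
For fixed $(t,z)$ the $y_i$ form a Poisson process whose law does not depend on $z$, and $x-z$ is a function of $t$ and the $y_i$. Integrating the indicator of the cube over $z$ therefore gives 1. Thus
$$\int_0^\infty\lambda^dE_\lambda F\,d\lambda=2^d\int_0^\infty E^t(FD)\,dt, \tag{A.4}$$
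where $E^t$ refers to a Poisson process with mean measure $\rho$ on $\{|y|^2<t\}$.

Replace $F$ by $F\theta^{d+1}e^{-\theta\lambda}/d!$, recalling that $\lambda=\sum K_t(y_i)$. The left side of (A.4) becomes the expectation of $F$ under the Gamma randomization. On the right, the factor $e^{-\theta\lambda}$ changes the mean measure to $\mu_t$ and contributes $e^{-\Lambda(t)}$.

By the Cauchy–Binet formula, $D$ is the sum of $(d!\times\text{volume})^2$ over all simplices with vertices in the window. The multivariate Mecke equation (Last and Penrose, 2018, Chapter 4) converts the expectation of this sum into an integral over $d+1$ added points. These have the law (b), and the normalizing constant is
$$\det\int(1,y^T)^T(1,y^T)\,d\mu_t=\frac{\Lambda'}{\theta}\Big(\frac{\Lambda}{2\theta}\Big)^d .$$
Indeed, the matrix is diagonal by symmetry, $\mu_t$ has mass $\Lambda'/\theta$, and integration by parts gives $\int yy^Td\mu_t=\Lambda I/(2\theta)$. Collecting factors, we obtain the stated conditional law, and find that $t$ has density $\Lambda^de^{-\Lambda}\Lambda'/d!$. ∎

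### A.3. Proof of Theorem 2.2

Fix $\gamma>0$, let $\nu=\gamma(m+d)/e$, and let $\tau$ vary arbitrarily with $d$. Apply Theorem 3.1 with $\theta=(d+1)/\tau$. Write $\beta=d/2$, $G=\Lambda(t)/(d+1)$ and $V=\sum w_i^2$. The variables $G$ and $\lambda/\tau$, and their reciprocals, tend to 1 in every $L^p$.

*The radius.* The ratio $\Lambda(t)/t^\beta$ is increasing and concave in $t$, and vanishes at 0. Hence $\beta'=t\Lambda'/\Lambda$ lies in $[\beta,\beta+1]$. Moreover,
$$\nu t^\beta=\Lambda+\Lambda'/\theta=G\{d+1+m\beta'/(\beta t)\}.$$
A convex combination of 1 and $t^{-1}$ equals $t^{-\vartheta}$ for some $\vartheta\in[0,1]$. So $(\beta+\vartheta)\log t=1-\log\gamma+\log G+O(d^{-1})$, and
$$d(t-1)\to2(1-\log\gamma)\quad\text{in every }L^p. \tag{A.5}$$

*The weights.* The Poisson set (a) has conditional mean size $\Lambda'/\theta=Gm\beta'/(\beta t)$. Hence the number of points in the window, divided by $m+d$, tends to 1 in every $L^p$.

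Label the points in (b) as $y_0,\dots,y_d$, and let $\delta$ be the determinant with rows $(1,y_j^T)$. Expand $\delta=\sum\delta_j$ along the first column. Let $E_0$ denote averaging over independent uniform directions, with lengths fixed. Cross terms vanish, so
$$E_0\delta^2=\sum_jE_0\delta_j^2=P\sum_j|y_j|^{-2},\qquad P=d!\,d^{-d}\prod_j|y_j|^2. \tag{A.6}$$
Consequently, given $t$ and the number of points, the values $K_t(y_i)$ are independent up to labelling. Of these, $d$ have density proportional to $(t-u)^\beta e^{-\theta u}$ on $(0,t)$, and the others have density proportional to $(t-u)^{\beta-1}e^{-\theta u}$.

Put $\xi_i=(\theta+\beta/t)K_t(y_i)$. The densities of the $\xi_i$ converge to $e^{-u}$, uniformly in $\theta$ and $t$, and are bounded by a constant multiple of $e^{-u/2}$. Since $\tau(\theta+\beta/t)=d+1+m/t$, the law of large numbers and Hölder's inequality give
$$(m+d)V=\frac{\sum\xi_i^2}{m+d}\Big(\frac{m+d}{d+1+m/t}\Big)^2\Big(\frac\tau\lambda\Big)^2\to2\quad\text{in every }L^p. \tag{A.7}$$
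In particular $V$, $\tau V$ and $\lambda V$ are $O(d^{-1})$ in every $L^p$.

*The centre.* Recall that $z=-\sum w_iy_i$. Given all the points up to sign, the signs $s_i$ have density $(\sum_{j=0}^d s_j\delta_j)^2/\sum\delta_j^2$ with respect to uniform signs. This density has second moment at most 3. By the Cauchy–Schwarz and Khintchine inequalities, $E|z|^{2p}\le C_pE(tV)^p$. So $|z|^2=O(d^{-1})$ in every $L^p$.

Given the lengths, only pairs within (b) contribute cross terms to $E|z|^2$. As a function of two of those points, $\delta=u^T(y_j-y_i)+y_i^T\Omega y_j$, where $u$ and $\Omega$ depend on the others and $u^Ty_j=\delta_i$. It follows that
$$E_0(y_i^Ty_j\,\delta^2)=-2E_0|u|^2\,|y_i|^2|y_j|^2/d^2=-2P/d .$$
By (A.6), the conditional mean of $y_i^Ty_j$ is at most $2t/d^2$ in absolute value. Also, $\sum w_i^2|y_i|^2=tV-\lambda\sum w_i^3$, and $\sum w_i^3\le V^{3/2}$. Hence
$$E|z|^2=2/(m+d)+o(d^{-1}). \tag{A.8}$$
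Put $a=t-|z|^2$. Since $(4+2\tau)/(m+d)=4/d$, results (A.5), (A.7) and (A.8) give
$$E(2a-1-\tau V)=1-4d^{-1}\log\gamma+o(d^{-1}). \tag{A.9}$$
Replacing $\tau V$ by $\lambda V$ or $\lambda^2V/\tau$ changes its expectation by $o(d^{-1})$.

*Lower bound.* Let $g(y)=K_t(y-z)$. Then
$$g(y)-a-2z^Ty=\max(-|y|^2,\,-a-2z^Ty).$$
If $a\ge|z|^2$, this lies between $\pm|y|^2$, so that $\pm g\in\mathcal G$ and $g(0)=a$. Otherwise $a^2\le|z|^4$. Applying (A.1) with $\Delta=\lambda^2V/\tau$, we see that every estimator has
$$R_C\ge E\{a^2(1-\lambda^2V/\tau)\}-E|z|^4=1-4d^{-1}\log\gamma+o(d^{-1}).$$
This exceeds 1 for large $d$ if $\gamma<1$. The same bound holds at every smaller intensity: add independent points before constructing $g$, and note that omitting them reduces $\Delta$.

*Upper bound.* The maximum conditional bias of $\hat g_R$ is $B=\sum w_i|X_i|^2=a-\lambda V$. We have $|X_i|^2+\lambda w_i\ge a+2z^TX_i$, with equality when $w_i>0$. So the weights (4) minimize $2B+\lambda V$ among non-negative weights satisfying the two constraints. In particular, $B$ is non-decreasing in $\lambda$.

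Let $B_0,V_0$ be the values at $\lambda=\tau$. Then $2B_0+\tau V_0\le2B+\tau V$. The random $\lambda$ is independent of $\mathcal X$, and falls on each side of $\tau$ with probability tending to $\frac12$. Monotonicity therefore gives $E(B_0-1)^2\le3E(B-1)^2=O(d^{-2})$ for large $d$. By (A.9),
$$R_C=E(B_0^2+\tau V_0)\le E(2B-1+\tau V)+O(d^{-2})=1-4d^{-1}\log\gamma+o(d^{-1}).$$
This is less than 1 for large $d$ if $\gamma>1$. ∎

### A.4. Proof of Theorem 2.3

Let $\mathcal F$ be generated by the unordered pairs $\{X_i,-X_i\}$. If $\nu=O(d)$ then $r_1^2\ge1-o_p(1)$.

**Lemma.** *Suppose that $d\to\infty$ along a sequence, with $m\to\infty$, $m=O(d)$ and $\nu\le\Gamma m$ for a constant $\Gamma$. Suppose that $\sum w_iY_i\in\mathcal L$ has $R_U\le1$. Then, for some $c>0$ and all large $d$, we have $m\ge cd$. Moreover, with probability at least $c$ there are at least $cd$ indices $i$ such that*
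$$P(w_i\le-c/d\mid\mathcal F)\ge c,\qquad P(w_i\ge0\mid\mathcal F)\ge\tfrac12 .$$

Part (i) of the theorem follows from the first assertion.

For part (ii), suppose first that $R_C\le1$ along a sequence with $\nu=O(d)$. The lemma applies because $R_U\le R_C$. Since $\sum w_i=1$, it shows that $E(\sum|w_i|\mid\mathcal F)\ge1+2c^3$ with probability at least $c$. Hence $R_C\ge\{E(r_1^2\sum|w_i|)\}^2>1$ for large $d$, a contradiction.

Suppose next that $R_U\le1$ along a sequence with $e\nu/m\le1+o(1)$. The functions $\pm g$ used in (A.2) are spherically symmetric, so we may average the estimator over the directions while holding the radii and responses fixed. This reduces its risk at $\pm g$ by at least $\tau\sum E\operatorname{var}(w_i\mid\mathcal F)$. By the lemma, that quantity is at least a constant multiple of $d^{-1}$. The averaged estimator then violates (A.2).

It remains to prove the lemma. Rescaling $L$, we take $\eta=1$ in (5).

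*Step 1: the weight lies on $O(m)$ points.* Put $V=E\sum w_i^2\le\tau^{-1}$. Define a signed measure of total mass 1 on $[0,2]$ by
$$\mu(A)=E\sum w_iI\{\min(r_i^2,2)\in A\}.$$
Take $g(y)=\pm\min(|y|^2,2)$, with signs given by the Hahn decomposition of $\mu$. This shows that $(\int u\,d|\mu|)^2+\tau V\le1$.

Let $\mu'\le\mu_+$ be the normalized positive part of $\mu$, and put $x=(d/2)\log u$. By the Cauchy–Schwarz inequality, $\mu'(x<-y)\le(\nu e^{-y}V)^{1/2}$ for $y>0$. By Jensen's inequality, $(\int u\,d\mu')^2\ge1+4d^{-1}\int x\,d\mu'$. Therefore
$$\int x_+\,d\mu'+\tfrac12mV\le2(\Gamma mV)^{1/2}.$$
It follows that $mV\le16\Gamma$ and $\int x_+\,d\mu'\le2\Gamma$.

For fixed $\delta\in(0,\frac14]$, let $I_\delta=\{i:r_i^d\le e^{2\Gamma/\delta}\}$. Its size is Poisson with mean $O(m)$. By Markov's inequality it has, for large $d$, a subset $I$ determined by the radii such that
$$E\sum_{i\in I}w_i\ge1-\delta. \tag{A.10}$$

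*Step 2: random signs.* For $M=K$ or $L$, put $M_i=M(X_i)$ and $S=\sum M_iX_iX_i^T$. Let $S_i$ and $S_{ij}$ omit the indicated terms, and let $A_{ij}$ be the adjugate of $S_{ij}$. Define
$$N^M_{ii}=M_i\det S_i,\qquad N^M_{ij}=-M_iM_jX_i^TA_{ij}X_j\quad(i\ne j).$$
The matrix determinant lemma shows that
$$u^TN^Mu=\det S\,\min_b\sum M_i(u_i-b^TX_i)^2 .$$
Thus $N^M$ is positive semidefinite. Eliminating the slope from the normal equations gives $D_M\hat g_M=\sum_{i,j}N^M_{ij}Y_i$ and $D_M=\sum_{i,j}N^M_{ij}$.

Put $N=N^K+N^L$, $\Pi=N/\operatorname{tr}N$, $p_i=\Pi_{ii}$ and $\omega=\sum\Pi_{ij}^2$. Replacing each $X_i$ by $s_iX_i$, with $s_i=\pm1$, multiplies $N_{ij}$ by $s_is_j$. Given $\mathcal F$, we may therefore write
$$w_i=s_i(\Pi s)_i/Q,\qquad Q=s^T\Pi s, \tag{A.11}$$
with $\Pi$ fixed and $s$ a vector of independent uniform signs. Here $Q$ has conditional mean 1 and conditional variance at most $2\omega$.

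A polynomial $f$ of degree at most two in $s$ satisfies $Ef^4\le81(Ef^2)^2$ (Bonami's lemma; O'Donnell, 2014, Chapter 9). So, conditionally on $\mathcal F$ and for $u>1$,
$$E(f^2/Q^2)\ge u^{-2}\{1-9P(Q>u)^{1/2}\}\,Ef^2. \tag{A.12}$$
Taking $u=324$ and $f=s_i(\Pi s)_i$, and summing over $i$, gives $E\omega=O(V)=O(m^{-1})$.

Next take $u=1+\omega^{1/4}$ and $f=\sum r_j^2s_j(\Pi s)_j$, whose conditional mean is $\sum p_jr_j^2$. The risk at $g(y)=|y|^2$ is at most 1, while $\sum p_jr_j^2\ge1-o_p(1)$. Hence (A.12) implies that $\sum p_jr_j^2\to1$ in probability.

The sum $\sum_Is_i(\Pi s)_i$ also has conditional variance at most $2\omega$. So $\sum_Iw_i=\sum_Ip_i+o_p(1)$. The left side is bounded in $L^{3/2}$, because its square is at most $|I|\sum w_i^2$. From (A.10) we conclude that
$$E\sum_{j\notin I_\delta}p_j\le\delta+o(1),\qquad\sum_{j\notin I_\delta}p_jr_j^2\le\sum_{j\notin I_\delta}p_j+o_p(1). \tag{A.13}$$

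*Step 3: weight and leverage.* Condition on the radii, and fix $M$ and $i\in I_\delta$. Whether $N^M_{ii}>0$ is almost surely determined by the radii; suppose that it is. For $j\ne i$ let
$$h_{ij}=M_jX_j^TS_i^{-1}X_j=M_jX_j^TA_{ij}X_j/\det S_i .$$
These leverages lie in $[0,1]$ and sum over $j$ to $d$. We claim that, with probability at least $1-\alpha$,
$$N^M_{ii}\,r_i^2\Big(\sum_{j\notin I_\delta}h_{ij}\Big)^2\le C_\alpha\,d\sum_{j\notin I_\delta}r_j^2N^M_{jj}, \tag{A.14}$$
where $C_\alpha$ depends only on $\alpha$.

Let $\zeta_j=dU_j^TA_{ij}U_j/\operatorname{tr}A_{ij}$. Given all the other directions, $E\zeta_j=1$, $E\zeta_j^2\le3$, and $h_{ij}=\phi(\zeta_j)$, where $\phi(u)=u/(u+u_0)$ for some $u_0\in[0,\infty]$. Now
$$\phi(1)(u-u^2/4)\le\phi(u)\le\phi(1)(1+u).$$
So $E(h_{ij}\zeta_j)\le16Eh_{ij}$. Thus $\sum_jh_{ij}\zeta_j\le32d/\alpha$ with probability at least $1-\alpha/2$.

Since $N^M_{jj}\ge M_jM_iX_i^TA_{ij}X_i$, the sum on the right of (A.14) is at least $N^M_{ii}r_i^2U_i^TWU_i$, where
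$$W=\sum_{j\notin I_\delta}r_j^2M_jA_{ij}/\det S_i .$$
This matrix is positive semidefinite and independent of $U_i$. By the Cauchy–Schwarz inequality,
$$d^{-1}\operatorname{tr}W=\sum_{j\notin I_\delta}h_{ij}/\zeta_j\ge\Big(\sum_{j\notin I_\delta}h_{ij}\Big)^2\Big/\sum_jh_{ij}\zeta_j .$$
For a standard Normal vector $Z$, Chernoff's bound gives $P(Z^TWZ<u\operatorname{tr}W)\le(eu)^{1/2}$. Writing $U_i=Z/|Z|$, we obtain $U_i^TWU_i\ge c_\alpha d^{-1}\operatorname{tr}W$ with probability at least $1-\alpha/2$. This proves (A.14).

*Step 4: counting.* By (A.13) and Markov's inequality, the following hold together with probability at least $\frac13$, for a suitable $C_1$ and large $d$:
$$|I_{1/4}|\le C_1m,\qquad\omega\le C_1/m,\qquad\sum_{i\in I_{1/4}}p_i\ge\tfrac12 .$$
Call $i\in I_{1/4}$ typical if $1/(8C_1m)\le p_i\le8C_1/m$. On the event above, the other indices in $I_{1/4}$ carry mass at most $\frac14$. So at least $m/(32C_1)$ indices are typical. We may also assume that $r_1^2\ge\frac12$. We shall discard four further events, each of probability at most $\frac1{20}$.

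First choose $\alpha$, independently of $\delta$, so small that outside one such event (A.14) holds for both kernels for at least half the typical indices. Outside a second, $\sum_{j\notin I_\delta}p_jr_j^2\le22\delta$, by (A.13). For each remaining typical $i$, select $M$ with $N^M_{ii}\ge N_{ii}/2$. Then (A.14) gives
$$\Big(\sum_{j\notin I_\delta}h_{ij}\Big)^2\le C_2\,\delta md,$$
with $C_2$ independent of $\delta$. Since $m=O(d)$, we can fix $\delta$ so small that $\sum_{j\in I_\delta}h_{ij}\ge d/2$.

Outside a third event, $|I_\delta|\le C_3m$. Since $h_{ij}\le1$, this proves that $m\ge d/(2C_3)$. It also shows that $h_{ij}\ge d/(4C_3m)$ for at least $d/4$ indices $j\in I_\delta$.

Now $N_{ij}=-X_i^TAX_j$, where $A$ is the sum of $M_iM_jA_{ij}$ over the two kernels. The vector $AX_j$ is independent of $U_i$, and
$$r_j|AX_j|\ge X_j^TAX_j\ge N^M_{ii}h_{ij}.$$
For a unit vector $u$ and $d\ge3$, we have $P(|U_i^Tu|<\alpha'd^{-1/2})\le\alpha'$. Hence each pair satisfies
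$$|N_{ij}|\ge\alpha'd^{-1/2}(r_i/r_j)N^M_{ii}h_{ij}$$
for both kernels, with conditional probability at least $1-\alpha'$ given the radii. Take $\alpha'$ small, and apply Markov's inequality to the number of failing pairs in $I_\delta$. This defines the fourth event.

We conclude that, with probability at least $\frac1{10}$, there are at least $c_1d$ indices $i$ such that $p_i\le C_4/d$ and $|\Pi_{ij}|\ge c_1d^{-3/2}$ for at least $d/8$ values of $j\ne i$. This conclusion is an $\mathcal F$-measurable event.

For such $i$, (A.11) gives $Qw_i=p_i+s_i\sum_{j\ne i}\Pi_{ij}s_j$. The last term is conditionally symmetric, so $P(w_i\ge0\mid\mathcal F)\ge\frac12$. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4) states that
$$P\Big(\Big|\sum b_js_j\Big|>u\Big)\le2P\Big(\Big|\sum a_js_j\Big|>u\Big)\quad\text{if }|b_j|\le|a_j|\text{ for all }j.$$
Apply it with $\lceil d/8\rceil$ of the $b_j$ equal to $c_1d^{-3/2}$ and the rest zero. The central limit theorem then gives $P(Qw_i\le-1/d\mid\mathcal F)\ge c_2>0$ for large $d$. Finally, $P(Q>2/c_2\mid\mathcal F)\le c_2/2$, and so
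$$P\{w_i\le-c_2/(2d)\mid\mathcal F\}\ge c_2/2 .$$
This proves the lemma, and with it the theorem. ∎
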